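# Estimation of the Reciprocal of the Density Quantile Function from Short Summaries of Sub-samples

Claude

*Autonomous unpublished manuscript*

A sample of size $N$ is split into $r$ sub-samples of size $n$. Each sub-sample is recorded in $b$ bits, after receiving $\ell$ bits of feedback from the earlier ones, and shared randomization is allowed. The reciprocal of the density at a quantile is to be estimated from the records. The quantile is assumed to lie in a known bounded interval. The density is assumed to be bounded and, near the quantile, to be bounded away from zero with $k-1\ge1$ bounded continuous derivatives. A lower bound for the minimax mean square error is obtained for all $n,r,b,\ell$, and is attained up to a constant factor whenever $r\ge(\log N)^4$. In that range one-bit summaries give the order $N^{-(2k-2)/(2k-1)}+(2^\ell N\sqrt n)^{-(k-1)/k}$. When $n$ is of order $N^{1/(2k-1)}$ and there is no feedback, the full-sample rate requires summaries of order $N^{1/(4k-2)}$ bits. With $O(\log N)$ bits of feedback, one bit is enough.

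## 1. INTRODUCTION

The asymptotic variance of the $p$th sample quantile is proportional to $\theta^2$, where $\theta=1/f(F^{-1}(p))$. Inference based on quantiles therefore calls for an estimate of $\theta$. Babu and Rao [5], continuing Babu [4], use a linear combination of order statistics. If $F$ has $k$ continuous derivatives near the quantile and $\delta=1/(2k-1)$, their mean square error from $N$ observations is of order $N^{\delta-1}$. This is the minimax order for a density at a point (Farrell [9], Stone [17]).

In Section 3 of [5] they recommend splitting the sample, reducing each sub-sample to one number, and averaging. Their reasons are accuracy at a fixed $F$, cheaper computation, and easy updating when data arrive serially. They use at most $\log N$ sub-samples. In this paper we determine how far such a reduction can be carried when both the summaries and the rule for pooling them are arbitrary.

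Fix $p\in(0,1)$, an integer $k\ge2$, and constants $0<\eta<\min(p,1-p)$, $0<a_0<1<a_1$ and $L>0$. Put $s=k-1$. Let $\mathcal F$ be the class of d.f.'s $F$ with a density $f\le a_1$ such that $\xi=F^{-1}(p)\in[0,1]$ and, on $[\xi-\eta,\xi+\eta]$, $f$ has $s$ continuous derivatives with

$$f\ge a_0,\qquad |f^{(j)}|\le L\quad(1\le j\le s).\tag{1.1}$$

We have $r$ independent sub-samples from $F$, each of size $n$, and $N=nr$. Let $b\ge1$ and $\ell\ge0$ be integers. A *scheme* uses a random element $W$, independent of the data and with law free of $F$, and proceeds as follows for $j=1,\dots,r$.

(a) A feedback word $\Phi_j\in\{0,1\}^\ell$ is computed from $W,M_1,\dots,M_{j-1}$.

(b) A summary $M_j\in\{0,1\}^b$ is computed from $W$, $\Phi_j$ and the $j$th sub-sample.

The estimator $T$ is a function of $W,M_1,\dots,M_r$. When $\ell=0$ the sub-samples are summarized separately, as in [5]. Define

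$$R=R(n,r,b,\ell)=\inf\ \sup_{F\in\mathcal F}E_F(T-\theta)^2,$$

where the infimum is over all schemes and estimators.

To describe $R$, define for real $m\ge1$

$$\lambda=\frac nm,\qquad D=\max\Big(1,\frac m{2^\ell\sqrt n}\Big),\qquad x=\min\{b,\log(2+D/b)\},$$

$$\kappa=\kappa_1+\kappa_2+\kappa_3=\lambda+\frac1{\log(2+1/\lambda)}+\frac{x}{\log^2(2+x/\lambda)},$$

$$\rho=\rho(m)=\min\Big(1,\frac{2^b}D,\frac{b\kappa}{\lambda D}\Big).\tag{1.2}$$

The function $\rho$ is continuous, and $1/m\le1/D\le\rho\le1$. Hence the equation

$$m^{2s+1}=N\rho(m)\tag{1.3}$$

has a solution, and every solution lies in $[N^{1/(2k)},N^\delta]$. From now on $m$ is any solution and $h=1/m$. Note that $r\lambda\rho=m^{2s}$. We prove that $R\ge cm^{-2s}$ always, and that $R\le Cm^{-2s}$ if $r\ge(\log N)^4$.

To motivate (1.2), divide the line into cells of width $h$. A cell near $\xi$ holds about $\lambda$ points of a sub-sample, and only the few cells next to $\xi$ matter. A sub-sample locates $\xi$ to within $n^{-1/2}$, and feedback cuts the number of candidate cells by a factor $2^\ell$. The summary must then describe about $D$ cells without knowing which will be needed. The fraction of the information that survives is $\rho$.

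Banerjee, Durot and Sen [6] showed, for isotonic estimators, that averaging over sub-samples can help at a fixed distribution and harm the maximum risk. Estimation of a whole density or discrete distribution from $b$-bit summaries is studied in [1, 2, 7, 19]. The closest result is that of Yuan, Guo and Huang [18], who find the integrated risk for all sub-sample sizes up to powers of $\log N$. Their lower bound holds with unlimited feedback. Polynomial gains from interaction were found by Acharya, Canonne, Sun and Tyagi [3] for block-sparse means, and by Liu [14] for a joint density at a known point when two parties hold different coordinates. None of these results gives the risk for $\theta$, where the point of interest is unknown and each sub-sample has partial knowledge of it. Our bounds show the exact effect of that knowledge and of the amount of feedback, and they have no logarithmic gap when $r\ge(\log N)^4$.

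Throughout, $c$ and $C$ denote positive constants depending only on $p,k,\eta,a_0,a_1,L$, and $\asymp$ denotes equality up to such constants. For bounded $N$ the risk lies between two positive constants, so in the proofs we take $N$, and hence $m$, to be large. Since $x\ge\log2$, concavity of the logarithm gives

$$u:=\log(2+x/\lambda)\ge(\log2)\log(2+1/\lambda).\tag{1.4}$$

## 2. THE MAIN THEOREM

The lower bound rests on three lemmas. The first is a form of the information bounds of Barnes, Han and Özgür [7].

**LEMMA 1.** *Let $M$ take at most $2^b$ values, let $Y_z$ be finitely many random variables, and put $S=\sum_zE\{E(Y_z\mid M)^2\}$.*

(a) *If the $Y_z$ are orthogonal and $EY_z^2\le v$, then $S\le2^bv$.*

(b) *If $E\exp(\sum w_zY_z)\le\exp(v\sum w_z^2/2)$ for all real $w_z$, then $S\le2bv$.*

*Proof.* Let $A$ be the event that $M$ takes a given value. In case (a), Bessel's inequality gives $\sum_z(EY_zI_A)^2\le vP(A)$. Divide by $P(A)$ and sum over the values of $M$.

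In case (b), put $y_z=E(Y_z\mid A)$ and $w_z=y_z/v$. Jensen's inequality gives $\sum y_z^2\le2v\log(1/P(A))$. The result follows because the entropy of $M$ is at most $b\log2$. ∎

We next construct the least favorable densities. Put $\gamma=(\min(p,1-p)-\eta)/3$. Let $g_0,g_1$ be smooth densities with compact supports in $(0,\gamma)$ and $(1-\gamma,1)$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $|\psi|\le1=\psi(0)$ and with integral zero over each half-line.

Let $\gamma_1\le\gamma$ and $c_0\le1$ be small positive constants, and put $\varepsilon=c_0h^s$. Let $z$ range over the integers with $|z|h\le\gamma_1/2$. Their number $d$ is at least $cm$. On $[0,1]$ define

$$\psi_z(y)=\psi\Big(\frac{y-p}{h}-z\Big),\qquad f_{z0}=1+zh(g_1-g_0),\qquad f_{z1}=f_{z0}+\varepsilon\psi_z.\tag{2.1}$$

Both densities have $p$th quantile $p+zh$, and their values of $\theta$ are $1$ and $1/(1+\varepsilon)$. For small $\gamma_1$ and $c_0$ they belong to $\mathcal F$ and satisfy (1.1) on all of $[0,1]$. Also

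$$\lambda\varepsilon^2D\le1.\tag{2.2}$$

Indeed, if $D=1$, then $\rho=1$ and $\lambda\varepsilon^2\le n/N$. If $D>1$, then $m>\sqrt n$ and $\lambda\varepsilon^2D\le\sqrt n/m^2$.

Put $f_*=(1-\gamma_1g_0-\gamma_1g_1)/(1-2\gamma_1)$. Then $f_{z0}$ is the mixture of $f_*,g_0,g_1$ with weights $1-2\gamma_1$, $\gamma_1-zh$, $\gamma_1+zh$. Replacing $f_*$ by $f_*(1+\varepsilon\psi_z)$ gives $f_{z1}$. Let $\Lambda$ record the component from which each of the $n$ points of a sub-sample is drawn. Its law $P_z$ is the same under $f_{z0}$ and $f_{z1}$.

Under $f_{z0}$, the conditional law of the sub-sample given $\Lambda$ does not depend on $z$. Write $E_\Lambda$ for expectation under this law. The conditional likelihood ratio of $f_{z1}$ to $f_{z0}$ is

$$H_z=\prod_{i=1}^n(1+\varepsilon\psi_z(X_i)).$$

The constants in the next two lemmas do not depend on $c_0$.

**LEMMA 2.** *For each $\Lambda$ we can write $H_z-1=\varepsilon Y_z+\varepsilon Y_z'+Y_z''$, where*

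$$E_\Lambda\exp\Big(\sum w_zY_z\Big)\le\exp\Big(C\kappa\sum w_z^2\Big)\quad\text{for all real }w_z.\tag{2.3}$$

*Each of the families $(H_z-1)$, $(Y_z')$, $(Y_z'')$ is orthogonal, and*

$$E_\Lambda(H_z-1)^2\le C\lambda\varepsilon^2,\qquad E_\Lambda Y_z'^2\le2\lambda e^{-x},\qquad E_\Lambda Y_z''^2\le C\lambda^2\varepsilon^4.\tag{2.4}$$

*Proof.* Let $n_z$ be the number of points in the cell of width $h$ centered at $p+zh$. Only the $\nu\le n$ points drawn from $f_*$ can fall in these cells, and $f_*$ equals a constant not exceeding $2$ there. So $n_z$ is binomial with mean at most $2\lambda$. Put

$$S_z=\sum_i\psi_z(X_i),\qquad t=1+(2\lambda+3x)/u,$$

$$Y_z=S_zI(n_z\le t),\qquad Y_z'=S_zI(n_z>t),\qquad Y_z''=H_z-1-\varepsilon S_z.$$

Given the allocation of the points to cells, these variables have mean zero, and those belonging to different cells are independent. This proves the orthogonality.

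With $v=\int\psi_z^2f_*\le2h$, we have

$$E_\Lambda(H_z-1)^2=(1+\varepsilon^2v)^\nu-1,\qquad E_\Lambda Y_z''^2=(1+\varepsilon^2v)^\nu-1-\nu\varepsilon^2v.$$

The first and third bounds in (2.4) follow, by (2.2). For the second, let $q$ be the $f_*$-probability of a cell. Markov's inequality gives

$$E_\Lambda Y_z'^2\le E_\Lambda n_zI(n_z>t)=\nu q\,P\{\mathrm{Bin}(\nu-1,q)>t-1\}\le2\lambda e^{2\lambda(e^u-1)-u(t-1)}=2\lambda e^{-x}.$$

To prove (2.3), put $a(w)=\min(w^2/2,|w|)$. Given the allocation, Hoeffding's lemma and $|\psi|\le1$ bound the mean of $e^{wY_z}$ by $\exp\{a(w)\min(n_z,t)\}$. Multinomial counts are negatively associated (Joag-Dev and Proschan [11]). In particular, the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means. Moreover,

$$\log E_\Lambda e^{a(w)\min(n_z,t)}\le\min\{2\lambda(e^{a(w)}-1),\ a(w)t\}.$$

It therefore suffices to bound the right side by $C\kappa w^2$.

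For $|w|\le2$ the first expression is at most $C\lambda w^2$. For $2\le|w|\le u$ it is at most

$$2\lambda w^2e^u/u^2=2(2\lambda+x)w^2/u^2\le C\kappa w^2,$$

because $e^y/y^2$ increases for $y\ge2$. For $|w|\ge u$ the second expression is at most $w^2t/u$, and $t/u\le C\kappa$ by (1.4). ∎

**LEMMA 3.** *Let $M^\varphi$, $\varphi\in\{0,1\}^\ell$, be statistics of one sub-sample, each with at most $2^b$ values. Let $\mathcal K_z(\varphi)$ be the Kullback–Leibler divergence of the law of $M^\varphi$ under $f_{z1}$ from its law under $f_{z0}$. Then, for any probability vectors $\pi_z$,*

$$d^{-1}\sum_z\sum_\varphi\pi_z(\varphi)\mathcal K_z(\varphi)\le C\lambda\rho\varepsilon^2.\tag{2.5}$$

*Proof.* We first bound a sum of the kind introduced by Shtarkov [16]:

$$\sum_\Lambda\max_zP_z(\Lambda)\le C\sqrt n.\tag{2.6}$$

Let $P^{(a)}$ be the law of $\Lambda$ when $zh$ is replaced by a real $a$ with $|a|\le\gamma_1/2$. Its Fisher information is at most $4n/\gamma_1$, so $\sum_\Lambda|\partial P^{(a)}(\Lambda)/\partial a|\le C\sqrt n$. Now sum the inequality

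$$\max_zP_z(\Lambda)\le P^{(0)}(\Lambda)+\int_{-\gamma_1/2}^{\gamma_1/2}|\partial P^{(a)}(\Lambda)/\partial a|\,da$$

over $\Lambda$ to get (2.6).

For a family $U=(U_z)$, define a seminorm by

$$\|U\|^2=d^{-1}\sum_z\sum_{\Lambda,\varphi}P_z(\Lambda)\pi_z(\varphi)\,E_\Lambda\{E_\Lambda(U_z\mid M^\varphi)^2\}.$$

Adjoining $\Lambda$ to $M^\varphi$ cannot decrease the divergence, and the Kullback–Leibler divergence is at most the chi-square divergence. Hence the left side of (2.5) is at most $\|H-1\|^2$.

Clearly $\|U\|^2\le\max_{z,\Lambda}E_\Lambda U_z^2$. By (2.4) this settles the case $D=1$. If $D>1$, then $2^\ell\sqrt n/d\le C/D$, and (2.6) gives the further bound

$$\|U\|^2\le\frac CD\max_{\Lambda,\varphi}\sum_zE_\Lambda\{E_\Lambda(U_z\mid M^\varphi)^2\}.$$

Combining these two bounds with Lemmas 1 and 2, we obtain

$$\|H-1\|^2\le C\lambda\varepsilon^2\min(1,2^b/D)\tag{2.7}$$

and

$$\|Y\|^2\le C\kappa b/D,\qquad\|Y'\|^2\le C\lambda e^{-x}\min(1,2^b/D),\qquad\|Y''\|^2\le C\lambda^2\varepsilon^4.$$

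For either value of $x$ we have $e^{-x}\min(1,2^b/D)\le b/D$. Also $\lambda^2\varepsilon^4\le\lambda\varepsilon^2/D$ by (2.2), and $\lambda\le\kappa$. The triangle inequality now gives $\|H-1\|^2\le C\varepsilon^2\kappa b/D$. Together with (2.7), this proves (2.5). ∎

**THEOREM 1.** *For all $n,r,b\ge1$ and $\ell\ge0$,*

$$R(n,r,b,\ell)\ge c\,m^{-2s}.$$

*The bound remains true if $\mathcal F$ is restricted to laws on $[0,1]$ that satisfy (1.1) throughout $[0,1]$.*

*Proof.* Fix a scheme and condition on $W$. By the chain rule, the divergence between the laws of $(M_1,\dots,M_r)$ under $f_{z1}$ and $f_{z0}$ is a sum of $r$ terms of the form $\sum_\varphi\pi_z(\varphi)\mathcal K_z(\varphi)$. In the $j$th term, $\pi_z$ is the law of $\Phi_j$ under $f_{z1}$.

Apply Lemma 3 and integrate over $W$. The divergence for $(W,M_1,\dots,M_r)$, averaged over $z$, is at most

$$Cr\lambda\rho\varepsilon^2=Cc_0^2.$$

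Choose $c_0$ so that this is at most $\frac12$. By Pinsker's inequality, for some $z$ the two laws are within $\frac12$ in total variation. The two values of $\theta$ differ by at least $\varepsilon/2$. So under one of the two laws, $|T-\theta|\ge\varepsilon/4$ with probability at least $\frac14$. ∎

*Remark.* The densities (2.1) move the quantile without altering the density near it. All that a sub-sample knows about $z$ under $f_{z0}$ is then contained in $\Lambda$. This is why its own knowledge and the feedback enter only through the product $2^\ell\sqrt n$.

## 3. POOLING SUB-SAMPLE SUMMARIES

**THEOREM 2.** *If $r\ge(\log N)^4$, then $R(n,r,b,\ell)\le Cm^{-2s}$ for all $b\ge1$ and $\ell\ge0$. Hence $R\asymp m^{-2s}$ in this range. The bound is attained by a scheme that computes only one feedback word.*

The construction and its analysis are deferred to the Appendix. One batch of sub-samples locates $\xi$. The others report on cells near their own sample quantiles, and these reports are interpreted once $\xi$ has been located.

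We now find the length of summary that preserves the full-sample rate when there is no feedback. Put

$$b_0(y)=1+n^{-1/2}\min(n,y)\log(2+y/n).$$

**THEOREM 3.** *Along any sequence of triples $(n,r,b)$ with $r\ge(\log N)^4$, we have $R(n,r,b,0)=O(N^{\delta-1})$ if and only if*

$$b_0(N^\delta)=O(b)\qquad\text{and}\qquad N^\delta/\sqrt n=O(2^b).\tag{3.1}$$

*The conditions are necessary without the restriction on $r$.*

*Proof.* By (1.3), $(m/N^\delta)^{2s+1}=\rho$. In view of Theorems 1 and 2, it suffices to show that (3.1) holds if and only if $1/\rho$ is bounded.

Put $v=\lambda D/\{b(\kappa_1+\kappa_2)\}$. If $v$ and $D/2^b$ are bounded, so is $1/\rho$. Conversely, let $1/\rho$ be bounded. Then $D/2^b$ is bounded and $v=O(1+\kappa_3/\kappa_2)$. Since $D/b\le v(1+2/\lambda)$, we have

$$x\le\log(2+v)+2\log(2+1/\lambda).$$

By (1.4), $\kappa_3\le C\kappa_2\log(2+v)$. Thus $v=O(\log(2+v))$, and $v$ is bounded.

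Considering separately $m\le\sqrt n$, $\sqrt n<m\le n$ and $m>n$, we find that $bv\asymp b_0(m)$. So $1/\rho$ is bounded exactly when (3.1) holds with $m$ in place of $N^\delta$. The functions $b_0(y)$ and $y/\sqrt n$ are increasing, and grow at most fourfold when $y$ is doubled. Since $m\le N^\delta$ always, and $N^\delta=O(m)$ when $1/\rho$ is bounded, the theorem follows. ∎

For $r\ge(\log N)^4$ the required lengths are as follows.

| Size of a sub-sample | Order of the number of bits |
|---|---|
| $n\ge N^{2\delta}$ | $1$ |
| $N^\delta\le n\le N^{2\delta}$ | $N^\delta/\sqrt n$ |
| $n\le N^\delta$ | $\sqrt n\,\log(2+N^\delta/n)$ |

*Note 1.* The required length is not monotone in $n$. Its largest order is $N^{\delta/2}=N^{1/(4k-2)}$, reached at $n\asymp N^\delta$.

*Note 2.* A fixed number of statistics, each bounded by a power of $N$ and recorded to within $1/N$, occupy $O(\log N)$ bits. For laws on $[0,1]$ this covers the sub-sample estimates of [5]. By Theorem 3, such summaries can give the rate $N^{\delta-1}$ without feedback only if

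$$\min\{n,\ N^{2\delta}/(n\log^2N)\}$$

is bounded, whatever the statistics and however they are pooled. For example, if $k=2$, $n\asymp N^{1/3}$ and $b\asymp\log N$, then (1.3) gives $R\asymp N^{-7/12}(\log N)^{-1/2}$, against $N^{-2/3}$ for the full sample. There is no conflict with (3.4) of [5], which concerns a fixed $F$ and at most $\log N$ sub-samples.

*Note 3.* The term $\kappa_3$ cannot be omitted. If $n\asymp m$, $\ell=0$ and $b\asymp\log N$, it is of order $\log N/(\log\log N)^2$, while $\kappa_1$ and $\kappa_2$ are bounded. Our scheme gains this factor by reporting the positions of unusually crowded cells.

## 4. POOLING WITH FEEDBACK

When the sub-samples arrive one after another, as in Note 6 of [5], the earlier summaries can guide the later ones. For one-bit summaries the effect has a simple form.

**THEOREM 4.** *If $r\ge(\log N)^4$, then for every $\ell\ge0$,*

$$R(n,r,1,\ell)\asymp N^{\delta-1}+(2^\ell N\sqrt n)^{-(k-1)/k}.\tag{4.1}$$

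*Proof.* For $b=1$ we have $1\le\rho D\le2$. By (1.3),

$$\rho D=\max\Big(\frac{m^{2k-1}}N,\ \frac{m^{2k}}{2^\ell N\sqrt n}\Big).$$

Hence $m\asymp\min\{N^\delta,(2^\ell N\sqrt n)^{1/(2k)}\}$. Now apply Theorems 1 and 2. ∎

In the second term of (4.1), each bit of feedback has the same effect as doubling the number of sub-samples. The full-sample rate is reached exactly when $\ell\ge\log_2(N^\delta/\sqrt n)-O(1)$. At $n\asymp N^\delta$, a single word of about $(\delta/2)\log_2N$ bits thus reduces the required length of each summary from order $N^{\delta/2}$ to one bit.

The loss without feedback comes from combining two tasks that are cheap separately. For $r\ge(\log N)^4$, one bit per sub-sample estimates $\xi$ to within $CN^{-1/2}(\log N)^{3/2}$, by Lemma A2. One bit per sub-sample also estimates $f$ at a known point with mean square error $O(N^{\delta-1})$, since the mark of a known cell can be sent directly in Cases 1 and 2 of Lemma A4.

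## APPENDIX

We assume $r\ge(\log N)^4$ and form $s+1$ batches of $\lfloor r/(s+1)\rfloor$ sub-samples. All auxiliary random choices are supplied by $W$ and are independent for different sub-samples.

Collecting refinement bits first, and interpreting them after a pilot estimate has been decoded, is a device used for means by Cai and Wei [8], Miao [15], and Lau and Scarlett [13]. Lemma A2 adapts the random dyadic sketch of [10]. The doubling of frequencies in Lemma A4 is familiar from phase estimation [12].

Let $I_i=[ih,(i+1)h)$. Let $q_i$ be its probability and $n_i$ the number of points of a given sub-sample in it. Call $z$ *central* if $|zh-\xi|\le(s+1)h$. For central $z$ we have $q_z\in[a_0h,a_1h]$. Let $Z$ be the point of $[0,1]$ nearest to the $\lceil np\rceil$th order statistic of the sub-sample.

Call an integer $t$ *admissible* if $2a_1\lambda\le t\le\sqrt n$. For such $t$, put $\alpha_t(q)=\binom ntq^t(1-q)^{n-t}$. Then

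$$\frac t2\le\frac{d\log\alpha_t(q)}{d\log q}=\frac{t-nq}{1-q}\le2t\qquad(0<q\le a_1h).\tag{A.1}$$

**LEMMA A1.** *For all $y>0$, $P(|Z-\xi|\ge y/\sqrt n)\le Ce^{-cy^2}$. The same bound holds conditionally on the event that each of at most three given cells contains exactly $t$ points, where $t$ is admissible.*

*Proof.* As $|Z-\xi|\le1$, we may assume $y\le\sqrt n$. Suppose $|Z-\xi|\ge y/\sqrt n$. Then at one of the points $w=\xi\pm\eta y/\sqrt n$, the number of observations below $w$ differs from $nF(w)$ by at least $a_0\eta y\sqrt n$. Hoeffding's inequality gives the first assertion.

For the second, condition also on which observations fall in the given cells. The observations remain independent. The expected number below $w$ changes by at most $3t+3a_1\lambda\le5\sqrt n$, so Hoeffding's inequality applies again. ∎

**LEMMA A2.** *From one batch, with one bit per sub-sample and no feedback, we can compute $\hat\xi$ such that, with probability at least $1-1/N$,*

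$$|\hat\xi-\xi|\le CN^{-1/2}(\log N)^{3/2}\le h^s.$$

*Proof.* Put $\Psi(v)=P\{\mathrm{Bin}(n,v)\ge\lceil np\rceil\}$. Then $P(Z<y)=\Psi(F(y))$ for $0<y\le1$. By Stirling's formula,

$$\Psi'(v)=nP\{\mathrm{Bin}(n-1,v)=\lceil np\rceil-1\}\ge c\sqrt n\qquad(|v-p|\le c/\sqrt n).\tag{A.2}$$

Let $l_1=\lceil\log_2N\rceil$. For each sub-sample choose $l$ uniformly from $\{1,\dots,l_1\}$, and attach independent fair signs to the half-open dyadic intervals of length $2^{-l}$. The summary is the sign of the interval containing $Z$.

Let $y\in(0,1)$ be a multiple of $2^{-l_1}$. Then $[0,y)$ is a disjoint union of dyadic intervals, at most one of each length. Multiply the summary by $l_1$ and by the sign of the interval of length $2^{-l}$ in this union, or by $0$ if there is none. The product is unbiased for $\Psi(F(y))$ and is bounded by $l_1$. By Hoeffding's inequality, with probability at least $1-1/N$, the batch averages for all such $y$ are within

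$$\Delta=C(\log N)^{3/2}r^{-1/2}$$

of their means. Note that $\Delta\to0$.

Let $\hat\xi$ be the least $y$ whose average is at least $\Psi(p)$, or $1$ if there is none. On the above event, (A.2) and (1.1) show that every grid point $y\ge\xi+C\Delta/\sqrt n$ qualifies and that no grid point $y\le\xi-C\Delta/\sqrt n$ does. Thus $|\hat\xi-\xi|\le C\Delta/\sqrt n+1/N$. The last inequality of the lemma holds because $h^s\ge N^{-s/(2s+1)}$. ∎

Put $\mu=\min(2^\ell,\lceil m/\sqrt n\rceil)$. A residue modulo $\mu$ fits in a feedback word, and

$$m/\sqrt n\le\mu D\le m/\sqrt n+1.\tag{A.3}$$

Given $g:\{0,\dots,n\}\to[0,1]$, give cell $i$ the *mark* $e_i=I(U_0\le g(n_i))$, where $U_0$ is uniform on $(0,1)$.

**LEMMA A3.** *Let $z$ be central, let $K$ be an integer with $1\le K\le\lceil D\rceil$, and let $\sigma\in\{1,2\}$. There is a randomized report, computed from one sub-sample and $z\bmod\mu$, that takes at most $K^2+1$ values if $\sigma=1$ and at most $K+1$ values if $\sigma=2$. From $z$, $W$ and $B$ such reports on the same sub-sample, we can compute an unbiased estimate $\bar Y$ of $\alpha=Eg(n_z)$ with the following properties.*

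(a) *If $K=1$, then $\operatorname{Var}\bar Y\le C(1+D/B)$.*

(b) *If $g$ is the indicator of an admissible value $t$, then*

$$\operatorname{Var}\bar Y\le C\alpha\Big\{1+\frac{D(1+K\alpha)^\sigma}{KB}\Big\}.$$

*Proof.* Put $G=\lceil D/K\rceil$ and $Q=\mu GK$. Then $D\le GK\le3D$, and (A.3) gives

$$n^{-1/2}\le Qh\le3(n^{-1/2}+h).\tag{A.4}$$

Consider the nested windows $V_j=[Z/h-2^{j-1}Q,\ Z/h+2^{j-1}Q)$, $j\ge0$. Let $y_j(i)$ be the unique integer in $V_j$ congruent to $i$ modulo $2^jQ$. Put $v_0^+(i)=e_{y_0(i)}$ and $v_0^-(i)=0$. For $j\ge1$ put

$$v_j^+(i)=e_{y_j(i)}I\{y_j(i)\ne y_{j-1}(i)\},\qquad v_j^-(i)=e_{y_{j-1}(i)}I\{y_j(i)\ne y_{j-1}(i)\}.$$

These depend only on $i\bmod2^jQ$. Let $J$ be the least $j$ with $z\in V_j$. Since $y_j(z)=z$ for $j\ge J$, we have $v_j^\pm(z)=0$ for $j>J$, and by telescoping

$$e_z=\sum_{j\ge0}\{v_j^+(z)-v_j^-(z)\}.\tag{A.5}$$

There are $2^jGK$ residues modulo $2^jQ$ that are congruent to $z$ modulo $\mu$. Divide them into $2^jG$ groups of $K$ according to their classes modulo $2^j\mu G$, and number the members of each group in increasing order.

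To make a report, choose $j$ with probability $2^{-j-1}$, a fair sign $\pm$, and one of the groups uniformly. Call a member $i$ of that group *active* if $v_j^\pm(i)=1$, and let $A$ be the number of active members.

If $\sigma=1$, report $A$ and the number of a uniformly chosen active member, or report $0$ if $A=0$. Give the report the weight $A$.

If $\sigma=2$, choose $\tau\ge1$ with $P(\tau=l)=1/\{l(l+1)\}$. Report the number of the $\tau$th active member, or $0$ if $A<\tau$. Give the report the weight $\tau(\tau+1)$.

Let $U$ be the weight if the report names the residue of $z$, and $0$ otherwise. Condition on the sub-sample, the marks, $j$, the sign, and the choice of the group containing $z$. Then $U$ has mean $v_j^\pm(z)$ and second moment at most $2A^\sigma v_j^\pm(z)$. By (A.5), $Y=\pm4^{j+1}GU$ has conditional mean $e_z$ given the sub-sample and the marks. The average $\bar Y$ of $B$ conditionally independent copies is therefore unbiased, with

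$$\operatorname{Var}\bar Y\le\alpha+EY^2/B.\tag{A.6}$$

Among the integers $i$ with $|i-z|\le2^jQ$, let $\mathcal A_j$ contain those congruent to $z$ modulo $\mu G$, and $\mathcal B_j$ those congruent to $z$ modulo $Q$. Their sizes are at most $3\cdot2^jK$ and $3\cdot2^j$.

On the event $J=j$, only the levels $l\le j$ contribute to $Y$. The mark in $v_l^\pm(z)$ then belongs to a cell of $\mathcal B_j$. The marks counted by $A$ in the group of $z$ belong to cells of $\mathcal A_j$, each counted at most twice. Hence

$$EY^2\le CG\sum_{j\ge0}4^jE\Big[I(J=j)\Big(\sum_{i\in\mathcal B_j}e_i\Big)\Big(\sum_{i\in\mathcal A_j}e_i\Big)^\sigma\Big].\tag{A.7}$$

If $J=j$ and $2^{j-3}\ge s+1$, then

$$|Z-\xi|\ge2^{j-2}Qh-(s+1)h\ge2^{j-3}n^{-1/2}.$$

So Lemma A1 bounds the probability of $J=j$ by $C\exp(-c4^j)$ for every $j$, with or without the conditioning described there. For $K=1$, bounding every mark by $1$ in (A.7) gives $EY^2\le CD$. This proves (a).

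In case (b), admissibility gives $h\le n^{-1/2}$ and $tq_i\le\frac12$ for all $i$. By (A.4), the cells of $\mathcal A_j$ lie within $C2^jn^{-1/2}$ of $\xi$. Now $f(y)\le f(\xi)+C|y-\xi|$ for all $y$, by (1.1) and $f\le a_1$. Hence $q_i\le q_z(1+C2^jn^{-1/2})$ for $i\in\mathcal A_j$. By (A.1) and $t\le\sqrt n$,

$$\alpha_t(q_i)\le\alpha\exp(C2^j)\qquad(i\in\mathcal A_j).$$

The probability that $\nu\le3$ distinct cells are all marked is zero if $\nu t>n$. Otherwise it is

$$\frac{n!}{(t!)^\nu(n-\nu t)!}\Big(\prod q_i^t\Big)\Big(1-\sum q_i\Big)^{n-\nu t}\le\prod\frac{\alpha_t(q_i)}{(1-q_i)^{2t}}\le C\prod\alpha_t(q_i).$$

Expand the product in (A.7). At most $C8^jK^{\nu-1}$ of its terms involve exactly $\nu$ distinct cells, where $1\le\nu\le\sigma+1$. Using the conditional bound for $J=j$ in each term, we get

$$EY^2\le CG\alpha(1+K\alpha)^\sigma\sum_{j\ge0}32^j\exp(C2^j-c4^j).$$

The series converges and $G\le3D/K$, so (b) follows from (A.6). ∎

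**LEMMA A4.** *Let $z$ be central. The sub-samples of one batch, given $z\bmod\mu$, can be summarized in $b$ bits each so that the summaries, $W$ and $z$ yield an estimate $\hat q$ with*

$$E(\hat q-q_z)^2\le Ch^2/(r\lambda\rho)=Ch^{2s+2}.$$

*Proof.* Write $q=q_z$. All estimates of $q$ are taken in $[a_0h,a_1h]$. Let $C_1$ be a large constant, to be fixed in Case 3.

*Case 1: $\kappa_3\le C_1(\kappa_1+\kappa_2)$ and $\lambda\ge1/(2a_1)$.* Here $\kappa\le C\lambda$, so $1+D/b\le C/\rho$. Apply Lemma A3(a) with $B=b$, taking $g(y)=(1+\cos\omega y)/2$ or $(1+\sin\omega y)/2$. One sub-sample then gives an unbiased estimate, with variance at most $C(1+D/b)$, of the real or the imaginary part of

$$\chi_q(\omega)=(1-q+qe^{\mathrm i\omega})^n.$$

Put $\omega_l=2^{-l}\min(1,\lambda^{-1/2})$ for $0\le l\le\lceil\log_2(a_1n)\rceil$. For $0<\omega\le\omega_0$ we have $1-q\omega^2\le|1-q+qe^{\mathrm i\omega}|^2\le1$. Hence $|\chi_q(\omega)|\ge e^{-a_1}$, and

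$$\frac{\partial}{\partial q}\arg\chi_q(\omega)=\frac{n\sin\omega}{|1-q+qe^{\mathrm i\omega}|^2}\in[n\omega/2,\ 2n\omega].$$

Consequently there is $c_1>0$ such that, for $q,q'\in[a_0h,a_1h]$,

$$|\chi_q(\omega)-\chi_{q'}(\omega)|\ge c_1n\omega|q-q'|\quad\text{whenever }n\omega|q-q'|\le1.\tag{A.8}$$

If $n\omega_0|q-q'|>\frac12$, then $\frac12<n\omega_l|q-q'|\le1$ for some $l$. At that frequency the two characteristic functions differ by more than $c_1/2$.

Use half of the batch to estimate all the $\chi_q(\omega_l)$, taking for each real and imaginary part the median of $\lceil C\log N\rceil$ averages over disjoint blocks. Each block average has variance at most $CD(\log N)^2/r$. This tends to zero, because $r\ge(\log N)^4$ and, when $D>1$, $r\ge m^3/n\ge mD$. By the inequalities of Chebyshev and Hoeffding, all the estimates are within $c_1/5$ of their targets with probability at least $1-1/N$.

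Choose $\tilde q$ to minimize the largest distance between the $\chi_{\tilde q}(\omega_l)$ and these estimates. On the above event, $n\omega_0|\tilde q-q|\le\frac12$.

The other half of the batch gives an estimate $\hat\chi$ of $\chi_q(\omega_0)$ with mean square error at most $C/(r\rho)$. Let $\hat q$ minimize $|\hat\chi-\chi_{\hat q}(\omega_0)|$ subject to $n\omega_0|\hat q-\tilde q|\le\frac12$. On the same event, (A.8) gives

$$c_1n\omega_0|\hat q-q|\le2|\hat\chi-\chi_q(\omega_0)|.$$

Since $(n\omega_0h)^2=\min(\lambda^2,\lambda)\ge c\lambda$, this yields the required bound. The exceptional event contributes at most $Ch^2/N\le Ch^{2s+2}$.

In the other two cases we use Lemma A3(b) with an admissible $t\le m^{1/4}$. Divide the batch into three equal parts, and let $\hat\alpha$ be the median of the three averages of $\bar Y$. Let $\alpha^2V$ be the variance of each average. Then

$$E(\hat\alpha/\alpha-1)^2\le3V,\qquad P(\hat\alpha<\alpha/2)\le48V^2.$$

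Choose $\hat q$ so that $\alpha_t(\hat q)$ is nearest to $\hat\alpha$. If $\hat\alpha\ge\alpha/2$, then (A.1) gives $|\log(\hat q/q)|\le4|\hat\alpha/\alpha-1|/t$. Therefore

$$E(\hat q-q)^2\le Ch^2(V/t^2+V^2).$$

As $t^4\le m$ and $r\lambda\rho=m^{2s}$, it is enough to arrange that

$$V\le Ct^2/(r\lambda\rho).\tag{A.9}$$

*Case 2: $\kappa_3\le C_1(\kappa_1+\kappa_2)$ and $\lambda<1/(2a_1)$.* Here $\kappa\le C\kappa_2$. Take $t=1$, $\sigma=2$, and

$$\beta=\min\{b,\lfloor\log_2(1/\lambda)\rfloor\},\qquad K=\min(2^\beta-1,\lceil D\rceil),\qquad B=\lfloor b/\beta\rfloor.$$

The $B$ reports fit in $b$ bits. We have $\alpha\asymp\lambda$ and $K\alpha\le C$, so

$$V\le C\{1+D/(KB)\}/(r\lambda).$$

If $K=\lceil D\rceil$, this gives (A.9). Otherwise $KB\ge2^\beta b/(4\beta)\ge c\min(2^b,b\kappa/\lambda)$, and (A.9) again follows.

*Case 3: $\kappa_3>C_1(\kappa_1+\kappa_2)$.* By (1.4) and $u\ge\log2$,

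$$x/u=u\kappa_3>C_1(\log2)\max(1,\lambda).$$

Take $t=\lfloor c_2x/u\rfloor$, where $c_2\le1$ is chosen below. Once $c_2$ is fixed, a large $C_1$ makes $x$ and $x/u$ as large as we need and ensures that $t\ge c_2x/(2u)\ge2a_1\lambda$.

If $n\le\sqrt m$, then (1.4) and $x\le\log(2+m)$ would give $x/u<3$, which is excluded. Hence $n>\sqrt m$, and $t\le2\log(2+m)\le m^{1/4}\le\sqrt n$. Thus $t$ is admissible.

Since $\alpha\ge(nq/t)^te^{-2nq}$ and $2nq\le t\le2x$,

$$\log(1/\alpha)\le t\{1+\log(2x/(a_0\lambda))\}\le C_2tu\le C_2c_2x,$$

where $C_2$ depends only on $a_0$. Fix $c_2\le1/(4C_2)$, and take

$$\sigma=1,\qquad K=\lceil e^{x/4}\rceil,\qquad B=\lfloor b/\lceil x\rceil\rfloor.$$

Then $K\alpha\ge1$. As $x$ is large, $K^2+1\le2^x$, so the reports fit in $b$ bits. Also $K\le e^x-2\le D/b$ and $B\ge b/(4x)$. Lemma A3(b) gives

$$V\le\frac Cr\Big(K+\frac DB\Big)\le\frac{CDx}{rb}\le\frac{Ct^2D}{rb\kappa_3}.$$

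Since $\kappa\le2\kappa_3$, this implies (A.9). ∎

*Proof of Theorem 2.* Obtain $\hat\xi$ from the first batch by Lemma A2, and put $z_0=\lfloor\hat\xi/h\rfloor$. The feedback word is $z_0\bmod\mu$. When $\ell=0$ we have $\mu=1$, so no summary depends on $\hat\xi$.

Apply Lemma A4 to the cells $z_0,\dots,z_0+s-1$, using one batch for each. Let $\Pi$ be the polynomial of degree less than $s$ whose integrals over these cells are the estimates $\hat q_z$. It exists and is unique, since a polynomial with zero integral over $s$ cells has $s$ zeros. Let $T$ be the reciprocal of the point of $[a_0,a_1]$ nearest to $\Pi(\hat\xi)$.

Condition on $\hat\xi$ and suppose that $|\hat\xi-\xi|\le h^s$. Then the $s$ cells are central. By scaling, a polynomial of degree less than $s$ is bounded on $I_{z_0}$ by $C/h$ times the largest of its absolute integrals over the $s$ cells. Apply this to the difference between $\Pi$ and the Taylor polynomial of $f$ of degree $s-1$ at $\hat\xi$. Together with $|f(\hat\xi)-f(\xi)|\le Lh^s$, it gives

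$$|\Pi(\hat\xi)-f(\xi)|\le Ch^s+Ch^{-1}\sum_{z=z_0}^{z_0+s-1}|\hat q_z-q_z|.$$

By Lemma A4 the conditional mean square error of $T$ is at most $Ch^{2s}$. The event $|\hat\xi-\xi|>h^s$ contributes at most $C/N\le Ch^{2s}$. ∎

## REFERENCES

[1] ACHARYA, J., CANONNE, C. L., LIU, Y., SUN, Z., AND TYAGI, H. (2021). Distributed estimation with multiple samples per user: Sharp rates and phase transition. *Adv. Neural Inform. Process. Systems* **34**.

[2] ACHARYA, J., CANONNE, C. L., SINGH, A. V., AND TYAGI, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

[3] ACHARYA, J., CANONNE, C. L., SUN, Z., AND TYAGI, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

[4] BABU, G. J. (1986). Efficient estimation of the reciprocal of the density quantile function at a point. *Statist. Probab. Lett.* **4** 133–139.

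[5] BABU, G. J., AND RAO, C. R. (1990). Estimation of the reciprocal of the density quantile function at a point. *J. Multivariate Anal.* **33** 106–124.

[6] BANERJEE, M., DUROT, C., AND SEN, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47** 720–757.

[7] BARNES, L. P., HAN, Y., AND ÖZGÜR, A. (2019). Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[8] CAI, T. T., AND WEI, H. (2024). Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. *J. Mach. Learn. Res.* **25**.

[9] FARRELL, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

[10] GILBERT, A. C., KOTIDIS, Y., MUTHUKRISHNAN, S., AND STRAUSS, M. J. (2002). How to summarize the universe: Dynamic maintenance of quantiles. In *Proc. 28th Internat. Conf. Very Large Data Bases*, 454–465.

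[11] JOAG-DEV, K., AND PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

[12] KITAEV, A. YU. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

[13] LAU, I., AND SCARLETT, J. (2026). Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff. arXiv:2609.08564.

[14] LIU, J. (2021). A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

[15] MIAO, Y. (2026). Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358.

[16] SHTARKOV, YU. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.

[17] STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

[18] YUAN, D., GUO, T., AND HUANG, Z. (2025). Distributed nonparametric estimation: From sparse to dense samples per terminal. arXiv:2501.07879.

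[19] ZAMAN, A., AND SZABÓ, B. (2022). Distributed nonparametric estimation under communication constraints. arXiv:2204.10373.
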